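\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\clash}{\textsc{Clash}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\proj}{\mathcal{P}_{\mathcal{C}_k}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the \clash Iteration Invariant via a Tangent to a Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \clash algorithm of Kyrillidis and Cevher solves sparse regression problems under both an $\ell_1$-norm constraint and a combinatorial sparsity model. Its main guarantee is a linear recursion for the estimation error. We derive this recursion from two short lemmas, each applied twice. One is the standard exchange inequality for hard thresholding. The other bounds the error of a constrained least squares fit by the slope of a tangent to a disc, and replaces the implicit estimates and quadratic inequalities of earlier proofs. The argument is self-contained and gives smaller constants: the iterations contract when $\delta_{3k}<(\sqrt5-2)^{1/2}\approx0.4859$, where the original condition is $\delta_{3k}<0.3658$.
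\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{combinatorial selection and least absolute shrinkage} (\clash) algorithm \cite{KC} estimates a sparse vector $x^*\in\R^n$ from observations $y=\Phi x^*+\varepsilon$ by approximately solving
\begin{equation}\label{eq:problem}
\min\left\{\|y-\Phi x\|_2^2:\ \|x\|_1\le\lambda,\ \supp(x)\in\cC_k\right\}.
\end{equation}
Here $\Phi\in\R^{m\times n}$ is known, $\varepsilon\in\R^m$ is noise, and $\cC_k$ lists the admissible supports. Kyrillidis and Cevher prove that each iteration multiplies the error by at most an explicit factor, up to a noise term. The factor depends only on the restricted isometry constants $\delta_{2k}$ and $\delta_{3k}$ of $\Phi$.

Their proof builds on work of Foucart \cite{FoucartRIC}. It has one lemma for each of the four steps of the algorithm and a fifth that connects them. The closest later argument that we know is due to Song, Xia and Liu \cite{SXL}. It concerns Subspace Pursuit (SP) \cite{SP}, which corresponds to plain sparsity and $\lambda=\infty$, and it reaches the threshold $(\sqrt5-2)^{1/2}$. It treats the two selection steps separately, and it uses the orthogonality of the least squares residual, which can fail when the $\ell_1$-norm constraint is active.

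Both proofs, like the analysis of Zhao and Luo \cite{ZL}, control a least squares fit $w$ on an index set $\cS$ through an estimate of the form
\begin{equation}\label{eq:implicit}
\|(w-x^*)_{\cS}\|_2\le\delta\,\|w-x^*\|_2+\text{noise}.
\end{equation}
The unknown error appears on both sides and must be extracted from a quadratic inequality. In \cite{KC,SXL} the result is then substituted back into \eqref{eq:implicit} to analyze the pruning step.

We avoid \eqref{eq:implicit} altogether. The fit error is governed by two numbers $p$ and $q$, and the isometry assumption places the point $(p,q)$ in a disc. The required bound is the largest value of $q/p$ on that disc. After this, it is enough to follow the part of $x^*$ that lies outside the current support, and one exchange inequality handles both selection steps.

Several ingredients are borrowed. Following the missed part of $x^*$ is an idea of Dai and Milenkovic \cite{SP}. The exchange argument appears in \cite{FoucartHTP}, is stated for plain sparsity in \cite[Lemma~2.1]{ZL}, and gives the factor $\sqrt2$ for pruning that was obtained in \cite{SXL}. The tangent expresses the classical bound on the angle through which a positive definite matrix can turn a vector \cite{Gustafson}. Chang and Wu \cite{CW} applied a different angle bound to SP, under the condition $\delta_{3k}\le0.2412$. For unconstrained fits, the leading coefficient of our Lemma~\ref{lem:fit} is derived from \eqref{eq:implicit} in \cite[Lemmas~3.1 and~3.2]{ZL}. Our contribution is the direct proof of that lemma, constraint included, and the resulting two-lemma analysis of \clash.

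Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:proj} proves the exchange inequality. Section~\ref{sec:algo} states the algorithm and the theorem, which we prove in Section~\ref{sec:proof}. Section~\ref{sec:conc} concludes. The Appendix, which the theorem does not need, covers approximate projections.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation:} From now on, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For $\cS\subseteq\{1,\dots,n\}$, the vector $x_{\cS}$ agrees with $x$ on $\cS$ and vanishes on the complement $\cS^c$. The matrix $\Phi_{\cS}$ consists of the columns of $\Phi$ indexed by $\cS$. We write
\[
f(x)=\|y-\Phi x\|^2,\qquad H=\Phi^T\Phi-\mathbb{I},\qquad \cX^*=\supp(x^*),
\]
so that $\nabla f(x)=-2\Phi^T(y-\Phi x)$.

\textbf{Sparsity models:} We work with the same models as \cite{KC}.
\begin{definition}[Combinatorial sparsity model (CSM)]
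A CSM $\cC_k$ is a nonempty family of subsets of $\{1,\dots,n\}$, each of size at most $k$, that is closed under taking subsets. The family of unions of $j$ members of $\cC_k$ is denoted by $\cC_{jk}$.
\end{definition}

\textbf{Isometry constants:} These are measured only on the supports that the model generates.
\begin{definition}[Restricted isometry constants \cite{modelCS,KC}]
For $j\ge1$, let $\delta_{jk}=\max_{\cJ\in\cC_{jk}}\|\Phi_{\cJ}^T\Phi_{\cJ}-\mathbb{I}\|$.
\end{definition}
Thus $\delta_k\le\delta_{2k}\le\delta_{3k}$. If $\supp(h)\subseteq\cJ\in\cC_{jk}$, then
\begin{equation}\label{eq:rip}
\|(Hh)_{\cJ}\|\le\delta_{jk}\|h\|,\qquad \|(\Phi^T\varepsilon)_{\cJ}\|\le\sqrt{1+\delta_{jk}}\,\|\varepsilon\|.
\end{equation}
The first inequality restates the definition. The second holds because $\|\Phi_{\cJ}^T\|^2=\|\Phi_{\cJ}^T\Phi_{\cJ}\|\le1+\delta_{jk}$. When $\delta_{jk}<1$, we abbreviate
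\[
t_j=\frac{\delta_{jk}}{\sqrt{1-\delta_{jk}^2}},\qquad s_j=\frac1{\sqrt{1-\delta_{jk}}}.
\]

\section{Projections onto CSMs}\label{sec:proj}
Let $\proj(u)$ be any nearest vector to $u$ with support in $\cC_k$, and let $\Lambda$ be its support. The nearest vector to $u$ that vanishes outside a given set $\cZ$ is $u_{\cZ}$, at squared distance $\|u\|^2-\|u_{\cZ}\|^2$. Hence $\proj(u)=u_\Lambda$, $\Lambda\subseteq\supp(u)$, and
\begin{equation}\label{eq:best}
\|u_{\cZ}\|^2\le\|u_\Lambda\|^2\quad\text{for all }\cZ\in\cC_k.
\end{equation}

\begin{lemma}[Selection -- Steps 1 and 3]\label{lem:select}
Let $\Lambda=\supp(\proj(u))$, and let $z$ have support $\cZ\in\cC_k$. Put $\cA=\cZ\setminus\Lambda$ and $\cB=\Lambda\setminus\cZ$. Then
\[
\|z_{\Lambda^c}\|\le\|(u-z)_{\cA}\|+\|(u-z)_{\cB}\|\le\sqrt2\,\|u-z\|.
\]
\end{lemma}
\begin{proof}
Cancelling the common indices in \eqref{eq:best} gives $\|u_{\cA}\|\le\|u_{\cB}\|=\|(u-z)_{\cB}\|$. Now use $\|z_{\Lambda^c}\|=\|z_{\cA}\|\le\|(u-z)_{\cA}\|+\|u_{\cA}\|$. The second inequality is Cauchy--Schwarz, since $\cA$ and $\cB$ are disjoint.
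\end{proof}

\section{The \clash algorithm}\label{sec:algo}
\clash starts from $x_0=0$. With $\cX_i=\supp(x_i)$, one iteration consists of two rounds of selection and fitting:
\begin{align*}
&\text{Step 1:} && \cS_i=\cX_i\cup\supp\big(\proj\big((\nabla f(x_i))_{\cX_i^c}\big)\big),\\
&\text{Step 2:} && v_i=\argmin\{f(w):\ \|w\|_1\le\lambda,\ \supp(w)\subseteq\cS_i\},\\
&\text{Step 3:} && \Gamma_i=\supp(\proj(v_i)),\\
&\text{Step 4:} && x_{i+1}=\argmin\{f(w):\ \|w\|_1\le\lambda,\ \supp(w)\subseteq\Gamma_i\}.
\end{align*}

\begin{theorem}[Iteration invariant]\label{thm:main}
Suppose that $x^*$ is feasible for \eqref{eq:problem}, that $y=\Phi x^*+\varepsilon$, and that $\delta_{3k}<1$. Then, for every $i\ge0$,
\[
\|x_{i+1}-x^*\|\le\rho\,\|x_i-x^*\|+c_1\|\varepsilon\|,
\]
where, with $\kappa=\min\{\delta_{2k}+\delta_{3k},\sqrt2\,\delta_{3k}\}$,
\[
\rho=\frac{\kappa}{\sqrt{1-\delta_{2k}^2}}\sqrt{\frac{1+\delta_{3k}^2}{1-\delta_{3k}^2}},\qquad
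c_1=\frac{\sqrt2\,s_3\big(\sqrt{1+\delta_{3k}^2}+1\big)}{\sqrt{1-\delta_{2k}^2}}+s_2.
\]
In particular, $\rho<1$ whenever $\delta_{3k}<(\sqrt5-2)^{1/2}$.
\end{theorem}

\begin{remark}[The original constants]
Theorem~1 of \cite{KC} is the same recursion with
\begin{align*}
\rho'&=\frac{\delta_{2k}+\delta_{3k}}{\sqrt{1-\delta_{2k}^2}}\sqrt{\frac{1+3\delta_{3k}^2}{1-\delta_{3k}^2}},\\
c_1'&=\frac{\sqrt{1+3\delta_{3k}^2}\,\big(\sqrt2\,s_3+\sqrt{1+\delta_{2k}}\,s_3^2\big)+\sqrt{3(1+\delta_{2k})}}{\sqrt{1-\delta_{2k}^2}}+\sqrt{1+\delta_k}\,s_2^2.
\end{align*}
The value of $c_1'$ comes from the appendix of \cite{KC}; see also \cite[Theorem~1.13]{CJK}. Clearly $\rho\le\rho'$. Also $c_1\le c_1'$, because $\sqrt2\,s_3\le s_3^2+\frac12$ and $s_2\le s_2^2$. So Theorem~\ref{thm:main} implies the original theorem for all $\delta_{3k}<1$, including contraction for $\delta_{3k}<0.3658$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
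We keep the hypotheses of the theorem. The next lemma bounds the error of a fit inside its index set by the part of $x^*$ outside that set.

\begin{lemma}[Constrained fit -- Steps 2 and 4]\label{lem:fit}
Let $\cS\cup\cX^*\in\cC_{jk}$ with $j\le3$, and let $w$ minimize $f$ subject to $\|w\|_1\le\lambda$ and $\supp(w)\subseteq\cS$. Then
\[
\|w-x^*_{\cS}\|\le t_j\|x^*_{\cS^c}\|+s_j\|\varepsilon\|.
\]
\end{lemma}
\begin{proof}
We may assume that $w-x^*_{\cS}=du$, where $d>0$ and $u$ is a unit vector supported in $\cS$. Put
\[
p=\|\Phi u\|^2=1+\langle Hu,u\rangle,\qquad q=\|(\Phi^T\Phi u)_{\cX^*\setminus\cS}\|=\|(Hu)_{\cX^*\setminus\cS}\|.
\]
The segment from $w$ to $x^*_{\cS}$ is feasible, so $f$ has a nonnegative derivative at $w$ in the direction $-u$. Since $y-\Phi w=\Phi x^*_{\cS^c}-d\,\Phi u+\varepsilon$, this gives
\begin{equation}\label{eq:opt}
0\le\langle\Phi u,\,y-\Phi w\rangle\le q\,\|x^*_{\cS^c}\|-p\,d+\sqrt p\,\|\varepsilon\|.
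\end{equation}
On the other hand, $|p-1|\le\|(Hu)_{\cS}\|$, so \eqref{eq:rip} gives
\[
(p-1)^2+q^2\le\|(Hu)_{\cS\cup\cX^*}\|^2\le\delta_{jk}^2.
\]
Thus $(p,q)$ lies in the disc of radius $\delta_{jk}$ about $(1,0)$. The upper tangent from the origin to this disc has slope $\tan(\arcsin\delta_{jk})=t_j$, so $q/p\le t_j$. Also $p\ge1-\delta_{jk}$, so $1/\sqrt p\le s_j$. Divide \eqref{eq:opt} by $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Drop the index $i$ from $\cX_i,\cS_i,v_i,\Gamma_i$. The set $\cX$ is empty or lies in $\Gamma_{i-1}$, so $\cX\in\cC_k$ and $\cS\in\cC_{2k}$. Also $\Gamma\in\cC_k$ and $\Gamma\subseteq\cS$. Put
\[
h=x^*-x_i,\qquad a=\|x^*_{\cS^c}\|,\qquad b=\|x^*_{\Gamma^c}\|.
\]

\emph{Step 1.} Apply Lemma~\ref{lem:select} to $u=-\frac12(\nabla f(x_i))_{\cX^c}$ and $z=x^*_{\cX^c}=h_{\cX^c}$; the factor $-\frac12$ does not change which supports are optimal. Here $z_{\Lambda^c}=x^*_{\cS^c}$ and $u-z=(Hh+\Phi^T\varepsilon)_{\cX^c}$. The sets $\cA\subseteq\cX^*$ and $\cB\subseteq\cS$ are disjoint, so
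\begin{equation}\label{eq:a}
a\le\|(Hh)_{\cA}\|+\|(Hh)_{\cB}\|+\sqrt2\,\|(\Phi^T\varepsilon)_{\cA\cup\cB}\|\le\kappa\|h\|+\sqrt{2(1+\delta_{3k})}\,\|\varepsilon\|.
\end{equation}
The last inequality is \eqref{eq:rip} on $\cX\cup\cX^*\in\cC_{2k}$ and $\cS\cup\cX^*\in\cC_{3k}$. Bounding the two $Hh$ terms separately gives $\delta_{2k}+\delta_{3k}$, and bounding their sum by $\sqrt2\,\|(Hh)_{\cA\cup\cB}\|$ gives $\sqrt2\,\delta_{3k}$.

\emph{Steps 2 and 3.} Lemma~\ref{lem:select} with $u=v$ and $z=x^*_{\cS}$, followed by Lemma~\ref{lem:fit} with $j=3$, gives
\[
\|x^*_{\cS\setminus\Gamma}\|\le\sqrt2\,\|v-x^*_{\cS}\|\le\sqrt2\,(t_3a+s_3\|\varepsilon\|).
\]
Since $b^2=a^2+\|x^*_{\cS\setminus\Gamma}\|^2$, the triangle inequality in $\R^2$ yields
\begin{equation}\label{eq:b}
b\le\sqrt{1+2t_3^2}\;a+\sqrt2\,s_3\|\varepsilon\|.
\end{equation}

\emph{Step 4.} Since $\|x_{i+1}-x^*\|^2=b^2+\|x_{i+1}-x^*_\Gamma\|^2$, Lemma~\ref{lem:fit} on $\Gamma$ with $j=2$ yields in the same way
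\begin{equation}\label{eq:e}
\|x_{i+1}-x^*\|\le\sqrt{1+t_2^2}\;b+s_2\|\varepsilon\|.
\end{equation}

Chaining \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:e} gives the recursion with the stated constants, because
\[
1+t_2^2=\frac1{1-\delta_{2k}^2},\qquad 1+2t_3^2=\frac{1+\delta_{3k}^2}{1-\delta_{3k}^2}.
\]
Finally, with $\delta=\delta_{3k}$ we have $\rho^2\le2\delta^2(1+\delta^2)/(1-\delta^2)^2$. This is less than $1$ when $\delta^4+4\delta^2<1$, that is, when $\delta^2<\sqrt5-2$.
\end{proof}

\section{Conclusions}\label{sec:conc}
The iteration invariant of \clash is the composition of the three linear inequalities \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:e}. Their proofs need no implicit error bound and no orthogonality of the residual, and they never estimate $\|v_i-x^*\|$ or $\|\proj(v_i)-x^*\|$. The $\ell_1$-ball enters only through the feasibility of one segment in Lemma~\ref{lem:fit}. It can therefore be replaced by any closed convex set that contains every restriction $x^*_{\cS}$. Taking all of $\R^n$ recovers the contraction factor of \cite{SXL} for SP, and Theorem~\ref{thm:main} shows that this factor remains valid under the norm constraint and for every CSM.

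\appendix[Approximate projections]
The appendix of \cite{KC} also allows inexact projections, which accounts for part of its length. The argument above covers this case too. Fix $\epsilon\in[0,1]$, and suppose that on input $u$ the projection routine returns $u_\Lambda$, with support $\Lambda\in\cC_k$, such that
\begin{equation}\label{eq:approx}
(1-\epsilon)\|u_{\cZ}\|^2\le\|u_\Lambda\|^2\quad\text{for all }\cZ\in\cC_k.
\end{equation}
This is the guarantee of the property $\mathrm{PMAP}_\epsilon$ in \cite{KC}. Put
\[
\kappa_\epsilon=\kappa+\sqrt\epsilon\,(1+\delta_{2k}),\qquad
\nu_\epsilon=\sqrt{2(1+\delta_{3k})}+\sqrt{\epsilon(1+\delta_{2k})},\qquad
\mu_\epsilon=\sqrt{\frac{1+(1+2\epsilon)\delta_{3k}^2}{1-\delta_{3k}^2}}.
\]

\begin{prop}[Inexact selection]
Under the hypotheses of Theorem~\ref{thm:main}, if Steps 1 and 3 satisfy \eqref{eq:approx}, then
\[
\|x_{i+1}-x^*\|\le\frac{\mu_\epsilon\kappa_\epsilon\|x_i-x^*\|+\big(\mu_\epsilon\nu_\epsilon+\sqrt{2(1+\epsilon)}\,s_3\big)\|\varepsilon\|+\sqrt\epsilon\,\|x^*\|}{\sqrt{1-\delta_{2k}^2}}+s_2\|\varepsilon\|.
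\]
\end{prop}
\begin{proof}
The cancellation in Lemma~\ref{lem:select} now gives $\|u_{\cA}\|^2\le\|u_{\cB}\|^2+\epsilon\|u_{\cZ}\|^2$. With $\xi=u-z$, it follows that
\begin{equation}\label{eq:selapprox}
\|z_{\Lambda^c}\|\le\|\xi_{\cA}\|+\sqrt{\|\xi_{\cB}\|^2+\epsilon\|u_{\cZ}\|^2}.
\end{equation}
In Step 1 this adds at most $\sqrt\epsilon\,\|u_{\cZ}\|$ to \eqref{eq:a}. By \eqref{eq:rip} on $\cX\cup\cX^*$, we have $\|u_{\cZ}\|\le(1+\delta_{2k})\|h\|+\sqrt{1+\delta_{2k}}\,\|\varepsilon\|$. Hence $a\le\kappa_\epsilon\|h\|+\nu_\epsilon\|\varepsilon\|$.

In Step 3 we have $\xi=v-x^*_{\cS}$ and $\|u_{\cZ}\|\le\|\xi\|+\|x^*\|$, so \eqref{eq:selapprox} gives
\[
\|x^*_{\cS\setminus\Gamma}\|\le\|\xi_{\cA}\|+\sqrt{\|\xi_{\cB}\|^2+\epsilon\|\xi\|^2}+\sqrt\epsilon\,\|x^*\|\le\sqrt{2(1+\epsilon)}\,\|\xi\|+\sqrt\epsilon\,\|x^*\|.
\]
Since $1+2(1+\epsilon)t_3^2=\mu_\epsilon^2$, Lemma~\ref{lem:fit} now gives, in place of \eqref{eq:b},
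\[
b\le\mu_\epsilon a+\sqrt{2(1+\epsilon)}\,s_3\|\varepsilon\|+\sqrt\epsilon\,\|x^*\|.
\]
Inequality \eqref{eq:e} is unchanged, and the claim follows.
\end{proof}

No coefficient here exceeds its counterpart in \cite{KC}. In place of $1+(1+2\epsilon)\delta_{3k}^2$, that paper has
\[
Q=1+\big(1-\epsilon+2\sqrt{1-\epsilon}\big)\delta_{3k}^2+2\delta_{3k}\sqrt\epsilon+\epsilon\ \ge\ 1+(1-\epsilon)\delta_{3k}^2+3\epsilon\delta_{3k}^2.
\]
In place of $\sqrt{2(1+\epsilon)}\,s_3$, it has its constant $D_4\ge Q^{-1/2}+Q^{1/2}s_3^2\ge2s_3$. In place of $\sqrt\epsilon\,\|x^*\|$, it has $D_2\|x^*\|$ with $D_2\ge\sqrt\epsilon$. It also has a term in $\sqrt{\|x^*\|\|\varepsilon\|}$, which does not arise here.

\end{document}
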